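# Counting the Local Minima of the Distance-Based Criterion for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) can be carried out by minimizing a weighted squared distance between the joint empirical distribution function of the unmixed data and the product of its marginals. With a constant weight, this criterion is the distance covariance. We ask how many local minima it has in a sample of size $n$. We treat two sources with rapidly decaying densities of bounded variation, a smooth, even, positive weight, and rotations of data whitened with the true mean and covariance.

If the sources are not both Gaussian, the number of local minima in a small fixed neighborhood of the true angle does not tend to one. It converges in distribution to the number of upward crossings of a distant level by an explicit compound Poisson process with drift. These minima lie within $O_P(n^{-2})$ of each other. For distance covariance, the limit law has mean at least 10 with Laplace sources and more than 82 with logistic sources.

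If both sources are Gaussian, then with overwhelming probability every local minimum is a corner of the criterion. The expected number of these minima is asymptotic to $cn$, for an explicit $c>0$.

# Chapter 1. Introduction

Basu (2025) estimates the unmixing matrix of an ICA model by applying gradient descent to a distance between empirical distribution functions. He names local minima as a possible cause of poor runs, and reports an erratic descent when both sources are Gaussian (Sections 4.4 and 4.4.3 there). In this chapter we fix the model, review earlier work, and pose the question that these observations raise.

## 1.1 Model Overview

We observe $\mathbf Y_i=\mathbf A\mathbf X_i$, $i=1,\dots,n$, where the $\mathbf X_i=(X_{1i},X_{2i})$ are IID with independent coordinates. After centering and whitening with the true mean and covariance, $\mathbf A$ is orthogonal and only an angle remains unknown. Measuring it from its true value, the candidate sources are
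$$x_i(\theta)=X_{1i}\cos\theta+X_{2i}\sin\theta,\qquad y_i(\theta)=-X_{1i}\sin\theta+X_{2i}\cos\theta .$$
If $F_n$ is the empirical distribution function of these pairs, the criterion is
$$\rho_n(\theta)=\iint\big[F_n(u,v)-F_n(u,\infty)F_n(\infty,v)\big]^2w(u)w(v)\,du\,dv. \tag{1}$$

## 1.2 Basic Assumptions

The following hold throughout.

- **(A1)** The sources have mean 0, variance 1, and densities $f_1,f_2$ of bounded variation, with $\sup_x|x|^kf_j(x)<\infty$ for every $k$.
- **(A2)** The weight $w$ is positive, even and $C^2$, and $w,w',w''$ are bounded.

These cover Basu's uniform, Laplace, exponential and Gaussian sources and his weight $e^{-x^2}$. They also allow $w\equiv1$, for which $4\rho_n$ is the squared sample distance covariance. By (A2), $\rho_n$ has period $\pi/2$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We write $O^*(u)$ for a quantity bounded by $n^\eta u$, for each fixed $\eta>0$ and large $n$. The positive constants $c,C$ may change from line to line.

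## 1.3 Established Results

**Minimum distance from independence.** Distances of type (1) go back to Hoeffding (1948). Manski (1983) and Brown and Wegkamp (2002) used them for estimation. Matteson and Tsay (2017) proved consistency of ICA by distance covariance, and arXiv:2612.18562 develops asymptotic theory for that method. Estimation theory of this kind concerns the global minimizer.

**Population landscapes.** A population contrast can have spurious minima, as Vrins, Pham and Verleysen (2007) show for entropy. The minima counted here arise from sampling, in a region where the population criterion has a single minimum or is flat.

**Sample landscapes.** For smooth losses, Mei, Bai and Montanari (2018) show that each nondegenerate population minimum produces exactly one sample minimum, with high probability. For weakly convex losses, Davis and Drusvyatskiy (2022) locate the stationary points but do not count them. The closest limit law we know is due to Reeds (1985): the number of false local maxima of the Cauchy location likelihood is asymptotically Poisson. Those maxima come from outliers and lie far from the truth.

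## 1.4 Proposed Question

*How many local minima does $\rho_n$ have, and how does the answer depend on whether the model is identifiable?*

We know of no earlier count. We show that $\rho_n$ is concave between its $\binom n2$ corners near the true angle, so its overall convexity there comes entirely from the corners. Theorem 3.2.1 gives the limit law of the count near the true angle for identifiable sources. Theorem 4.3.1 gives the exact linear growth of its mean for two Gaussian sources.

The corners are about $n^{-2}$ apart, and their number is far larger than the number of observations. The main difficulty is to show that the zero of $\rho_n'$ falls at a typical place among them, although both are determined by the same data.

**Organization.** Chapter 2 describes the corners. Chapter 3 treats identifiable sources, and Chapter 4 treats Gaussian ones. Chapter 5 states the limitations. Auxiliary results are in Appendix A.

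# Chapter 2. Analysis of $\rho_n$ as a V-statistic with Corners

In this chapter we split the derivative of $\rho_n$ into jumps and a drift, and estimate both uniformly in the angle.

## 2.1 V-statistic Representation

Put $W(u)=\int_0^uw$ and $a(u,u')=-\frac12|W(u)-W(u')|$. Let $a_{ij}=a(x_i,x_j)$ and $b_{ij}=a(y_i,y_j)$. A tilde denotes double centering of a matrix. Since $|W(u)-W(u')|=\int(\mathbb 1\{u\le t\}-\mathbb 1\{u'\le t\})^2w(t)\,dt$,
$$\rho_n=n^{-2}\sum_{i,j}a_{ij}\tilde b_{ij}=n^{-2}\sum_{i,j}\tilde a_{ij}b_{ij}=V_n(h_\theta).$$
Here $V_n$ averages a kernel over all $n^4$ quadruples of sample points, and
$$h_\theta=a_{12}\,e,\qquad e=b_{12}-b_{13}-b_{24}+b_{34}.$$

Dots denote derivatives in $\theta$, so $\dot x=y$ and $\dot y=-x$. With $\operatorname{sgn}0=0$,
$$\begin{aligned}\dot a_{12}&=-\tfrac12\operatorname{sgn}(x_1-x_2)\,[w(x_1)y_1-w(x_2)y_2],\\ \dot b_{12}&=\tfrac12\operatorname{sgn}(y_1-y_2)\,[w(y_1)x_1-w(y_2)x_2].\end{aligned} \tag{2}$$

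A *tie* is an angle at which $x_i=x_j$ or $y_i=y_j$ for some $i\ne j$. Each pair has one tie per period, and almost surely the ties are distinct. The criterion is $C^3$ between ties. Put
$$S(\theta)=n^2\rho_n'(\theta+).$$
At a tie $x_i=x_j$, the function $S$ jumps by
$$J=-2w(x_i)\,|y_i-y_j|\,\tilde b_{ij}. \tag{3}$$
At a tie $y_i=y_j$, the coordinates exchange roles.

For $0<\delta\le\pi/4$, let $N_n$ be the number of ties in $(-\delta,\delta)$ at which $\rho_n$ has a local minimum.

## 2.2 Jump Measure and Drift

Let $f_\theta$ be the density of $(x(\theta),y(\theta))$. If $G$ is the distribution function of $y(\theta)$, the population counterpart of $\tilde b_{ij}$ is
$$\beta_\theta(y,y')=\int(\mathbb 1\{y\le t\}-G(t))(\mathbb 1\{y'\le t\}-G(t))\,w(t)\,dt .$$
Define $\alpha_\theta(x,x')$ in the same way from $x(\theta)$.

Describe a pair of points by the angle of its $x$-tie and its coordinates $(x,y,y')$ at that angle. This change of variables has Jacobian $|y-y'|$. Accordingly, let $\nu_\theta$ be the image of
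$$\tfrac12f_\theta(x,y)f_\theta(x,y')\,|y-y'|\,dx\,dy\,dy'\quad\text{under}\quad -2w(x)|y-y'|\beta_\theta(y,y'),$$
plus the same measure with the coordinates exchanged. This finite measure is the intensity of jumps per unit of $n^2\theta$. Set
$$D(\theta)=-\mathbb E\,\ddot h_\theta,\qquad \mu(\theta)=\int J\,\nu_\theta(dJ)-D(\theta),$$
where $\ddot h_\theta$ is the derivative away from ties.

By dominated convergence, $D(\theta)$ and $\int g\,d\nu_\theta$ are continuous at $0$, for continuous $g$ of polynomial growth. We omit the argument $\theta=0$, and write
$$\nu_+=\int\max(J,0)\,\nu(dJ).$$

Let $m_j(t)=-\mathbb E[X_j\mathbb 1\{X_j\le t\}]$, which is a probability density. Norms and inner products are taken in $L^2(w)$ or $L^2(w\otimes w)$.

**Lemma 2.2.1.** *We have $\mathbb E\dot h_0=0$, and*
$$D=4\langle f_1,m_1\rangle\langle f_2,m_2\rangle>0,\qquad \mu=2\|f_1\otimes m_2-m_1\otimes f_2\|^2 .$$
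*Moreover, $\mu=0$ if and only if both sources are Gaussian.*

*Proof.* Work at $\theta=0$. Both $\dot a_{12}$ and $\ddot a_{12}$ are sums of terms involving only one of $y_1,y_2$, so they are orthogonal to $\beta(y_1,y_2)$. The same holds with the coordinates exchanged. Hence $\mathbb E\dot h_0=0$, and $\mathbb E\ddot h_0$ is twice the inner product of the doubly centered versions of $\dot a_{12}$ and $\dot b_{12}$.

Let $F_1,F_2$ be the source distribution functions. By (2), these centered versions are $u_{12}+u_{21}$ and $v_{12}+v_{21}$, where
$$u_{12}=-w(x_1)y_1[\mathbb 1\{x_2\le x_1\}-F_1(x_1)],\qquad v_{12}=w(y_1)x_1[\mathbb 1\{y_2\le y_1\}-F_2(y_1)].$$
Independence gives $\mathbb E u_{12}v_{12}=0$ and $\mathbb Eu_{12}v_{21}=-\langle f_1,m_1\rangle\langle f_2,m_2\rangle$. This proves the formula for $D$.

The $x$-ties contribute
$$-\|f_1\|^2\,\mathbb E[(y_1-y_2)^2\beta(y_1,y_2)]=2\|f_1\|^2\,\mathbb E[y_1y_2\beta(y_1,y_2)]=2\|f_1\|^2\|m_2\|^2$$
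to $\int J\,d\nu$. The $y$-ties contribute $2\|m_1\|^2\|f_2\|^2$. The formula for $\mu$ follows.

Finally, $\mu=0$ means $f_j=m_j$ for both $j$. Since $m_j'=-tf_j$, this is Stein's characterization of the Gaussian law. ■

Thus $\mu/2$ is the squared norm, along rotations, of the drift in Basu's Lemma 3.3.2.

## 2.3 Uniform Estimates

Fix two scales,
$$\ell=n^{1/10},\qquad L=\ell^{19/10}.$$
Call a pair *close at $\theta$* if $|x_i-x_j|\le3L/n^2$ or $|y_i-y_j|\le 3L/n^2$.

**Lemma 2.3.1.** *Statements (a) and (b) hold w.o.p., and (c) holds with probability tending to one. Each holds for all angles simultaneously.*

*(a) We have $\max_i|\mathbf X_i|=O^*(1)$ and $\tilde b_{ij}=\beta_\theta(y_i,y_j)+O^*(n^{-1/2})$, and likewise for $\tilde a_{ij}$. Between ties, $\rho_n''(\theta)=-D(\theta)+O^*(n^{-1/2})$.*

*(b) Fix $g\in C^1$ with $g'$ of polynomial growth. For every interval $I$ of length $t/n^2$ with $t\le\sqrt n$,*
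$$\sum_{\text{ties in }I}g(J)=n^2\int_I\Big(\int g\,d\nu_\theta\Big)d\theta+O^*(1+\sqrt t).$$

*(c) There are $O^*(L)$ close pairs, and none is close in both coordinates. In the graph of close pairs, at most nine points lie in components with three or more vertices.*

*Proof.* By (A1), w.o.p. all $|\mathbf X_i|\le n^\eta$. Truncating the kernels to this range changes their means by $O(n^{-K})$ for every $K$. The densities of $x(\theta)$ and $y(\theta)$ are uniformly bounded. So, after truncation, a given point ties with a random one inside $I$ with probability $O^*(t/n^2)$.

Result A.2.1 and Markov's inequality now give (b) for a fixed interval, with $\alpha_\theta,\beta_\theta$ replacing $\tilde a_{ij},\tilde b_{ij}$ in the jumps. A union bound covers all intervals with endpoints on a grid of mesh $n^{-2}$. Each grid cell then contains $O^*(1)$ ties, so the estimate extends to all intervals.

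At grid points, (a) follows from Hoeffding's inequalities for means and U-statistics. Between grid points, the centered kernels and $D$ have Lipschitz constants $O^*(1)$. The function $\rho_n''$ has derivative $O^*(1)$ and jumps $O^*(n^{-2})$. This proves (a). Restoring the true jumps in (b) costs $O^*((1+t)n^{-1/2})$.

For (c), it suffices to treat grid angles with $4L$ in place of $3L$. A given point is close to a random one with probability at most $q=CL/n^2$, so Result A.2.1 bounds the number of close pairs. The probability that some two points lie within $CL/n^2$ of each other is $O(L^2/n^2)$.

If ten points lie in components of size at least three, the graph contains a forest on $v\in\{10,11,12\}$ vertices whose trees all have at least three vertices. This has probability $O((n^3q^2)^{v/3})=o(n^{-2})$, which can be summed over the grid. ■

**Corollary 2.3.2.** *Suppose $\mu>0$, and choose $\delta$ so that $D(\theta)\ge D/2$ and $\mu(\theta)\ge\mu/2$ on $[-\delta,\delta]$. Then w.o.p. $\rho_n$ is strictly concave between ties in this interval. Moreover, for $\theta<\theta'$ in it and $t=n^2(\theta'-\theta)$,*
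$$\tfrac14\mu t-O^*(1)\le S(\theta')-S(\theta)\le Ct+O^*(1). \tag{4}$$

*Proof.* Concavity follows from (a). For $t\le\sqrt n$, parts (a) and (b) show that the increment is $n^2\int_\theta^{\theta'}\mu(\cdot)+O^*(1+\sqrt t)$. Concatenate such intervals. ■

# Chapter 3. Asymptotics for Identifiable Sources

In this chapter the sources are not both Gaussian, so $\mu>0$. We first define the limit law and then prove convergence to it.

## 3.1 The Limit Law

Let $\Lambda(s)$ be a compound Poisson process with jump measure $\nu$, minus $Ds$. Its mean is $\mu s$. Let $N(A)$ be the number of its jumps that go from below the level $A$ to above it.

**Lemma 3.1.1.** *As $A\to\infty$, $N(A)$ converges in distribution to a variable $N$ with $\mathbb EN=\nu_+/\mu$.*

*Proof.* The positions just after the jumps form a random walk. Its steps are absolutely continuous, with mean $\mu/\nu(\mathbb R)$. The process can rise only by jumping. So $N(A)$ is one plus the number of upward crossings made by a process restarted from the overshoot of this walk. By Result A.1.1(a), the overshoot converges in total variation, and hence so does $N(A)$.

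The positions just before the jumps form a delayed walk with the same step law. Apply Result A.1.1(b) to it, with $g(x)=\mathbb 1\{x>0\}\,\nu((x,\infty))/\nu(\mathbb R)$. This gives $\mathbb EN(A)\to\nu_+/\mu$. It also shows that the expected number of crossings is bounded uniformly in the starting position. The means therefore converge along with the overshoot. ■

**Lemma 3.1.2.** *Let $\Lambda_n$ be defined in the same way from $(\nu_n,D_n)$. Suppose that $D_n\to D$, that $\nu_n\to\nu$ weakly, and that $\sup_n\int J^2d\nu_n<\infty$. Let $A_n\to\infty$ and $\eta_n\to0$.*

*Then the number of upward crossings of $A_n$ converges in distribution to $N$, and the time between the first and last of them is tight. With probability tending to one, no jump starts or ends within $\eta_n$ of $A_n$.*

*Proof.* Fix a large $A$, and stop at the first passage above $A_n-A$. By Result A.1.1(a), the overshoot $O_n$ has mean bounded uniformly in $n$ and $A$. So $O_n\le A/2$ except with probability $O(1/A)$. Pass to a subsequence along which $O_n$ converges in law to some $O$.

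For each $k$, the next $k$ jump times and sizes converge jointly to those of $\Lambda$, independently of $O$. The limiting positions before and after these jumps have continuous laws. By the Hájek–Rényi inequality, the probability of being below $A_n+1$ at any time after the $k$th jump tends to zero as $k\to\infty$, uniformly in large $n$.

This proves the last two claims, up to an event of probability $O(1/A)$. Up to the same error, the count converges to $N(A-O)$ with $A-O\ge A/2$. Let $A\to\infty$ and use Lemma 3.1.1. ■

## 3.2 Limiting Distribution of the Count

**Theorem 3.2.1.** *Assume (A1) and (A2), and that the sources are not both Gaussian. For every sufficiently small fixed $\delta>0$:*

*(i) w.o.p. every local minimizer of $\rho_n$ in $(-\delta,\delta)$ is a tie, and $\mathbb EN_n=O^*(1)$;*

*(ii) $N_n$ converges in distribution to $N$, where*
$$\mathbb EN=\frac{\nu_+}{\mu}\ \ge\ \frac{\|f_1\|^2\|m_2\|^2+\|m_1\|^2\|f_2\|^2}{\|f_1\otimes m_2-m_1\otimes f_2\|^2}\ >\ 1; \tag{5}$$

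*(iii) these local minimizers lie within $O_P(n^{-2})$ of each other.*

The proof adds noise that is too small to change the law of the sample, yet large enough to reshuffle the ties. Undetectable perturbations are used in this way by Chatterjee (2019). The appearance of Poisson points after random displacement goes back to Dobrushin (1956).

*Proof.* Choose $\delta$ as in Corollary 2.3.2. By concavity, local minimizers are ties. A minimizing tie satisfies $S(\theta-)\le0\le S(\theta)$, and strict inequalities imply a local minimum. By (4) and Lemma 2.3.1(b), w.o.p. there are $O^*(1)$ such ties. Since $N_n\le\binom n2$, part (i) follows. The bound (5) follows from $\nu_+\ge\mu+D$.

**Step 1: Adding noise.** Let $\mathbf X_i^\circ=\mathbf X_i+Ln^{-2}\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are independent and uniform on the unit disc. The densities have bounded variation, so the laws of the two samples differ by $O(L/n)$ in total variation.

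It therefore suffices to prove (ii) and (iii) for $\mathbf X^\circ$. The estimates of Section 2.3 hold for both samples with probability tending to one. Write $S^\circ$ for the function $S$ of the perturbed sample.

By (2), changing one $\boldsymbol\xi_i$ changes $S^\circ(\theta)$ by at most
$$O^*(L/n)+O^*(1)\cdot\#\{\text{coordinate orderings reversed at }\theta\}. \tag{6}$$
Only close pairs can be reversed. In particular, $S^\circ-S=O^*(L)$.

**Step 2: Choosing a window.** Lemma 2.2.1 gives $\rho_n'(0)=O_P(n^{-1/2})$. By (4), with probability tending to one, the continuous function $\mathbb E[S^\circ(\theta)\mid\mathbf X]$ has a zero in $[-n^{-1/3},n^{-1/3}]$. Let $\theta_0$ be the smallest such zero.

From now on we use the time $s=n^2\tan(\theta-\theta_0)$ and the window $I=[-\ell,\ell]$. Coordinates and closeness refer to the angle $\theta_0$. Only close pairs can tie in $I$.

By (6), Lemma 2.3.1(c) and the Efron–Stein inequality, $\operatorname{Var}(S^\circ(0)\mid\mathbf X)=O^*(L)$. Hence
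$$S^\circ(0)=o_P(\ell). \tag{7}$$

**Step 3: Making the tie times uniform.** Condition on $\mathbf X$. Consider a close pair $i<j$ that forms a component of its own, say one that is close in $x$. Its tie time is exactly
$$U=-n^2\,\frac{x_i^\circ-x_j^\circ}{y_i^\circ-y_j^\circ}.$$
Reveal $\boldsymbol\xi_j$ and the $y$-component of $\boldsymbol\xi_i$. The remaining component is uniform on a chord, so $U$ is uniform on a known interval. Call the pair *free* if this interval contains $I$ and $U\in I$. Treat pairs that are close in $y$ symmetrically.

Let $\mathcal G$ be generated by $\mathbf X$, the revealed components, the set of free pairs, and all noise outside the free pairs. Given $\mathcal G$, the free tie times are IID uniform on $I$. The other ties in $I$ are $\mathcal G$-measurable, and we call them *fixed*.

Large components give $O(1)$ fixed ties. An isolated pair gives one only if two things happen. First, $\boldsymbol\xi_i$ lies within $O^*(\ell/L)$ of the unit circle. Second, given $\boldsymbol\xi_i$, one component of $\boldsymbol\xi_j$ lies in an interval of length $O^*(\ell/L)$. So the conditional expected number of fixed ties is
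$$O^*(L\cdot\ell^2/L^2)=O^*(\ell^{1/10}). \tag{8}$$

For each tie $k$ in $I$, let $U_k$ be its time. Let $J_k$ be the expression (3), or its counterpart for $y$, computed from $\mathbf X$ at $\theta_0$. Define
$$\hat S(s)=\mathbb E[S^\circ(-\ell)\mid\mathcal G]-D(\theta_0)(s+\ell)+\sum_kJ_k\mathbb 1\{U_k\le s\}.$$

We compare this with $S^\circ$. The unrevealed noise reverses no ordering at time $-\ell$, so by (6) the first term is accurate to $O^*(L^2/n)$. Each $J_k$ is accurate to $O^*(L/n^2)$. By Lemma 2.3.1(a), the total drift is accurate to $O^*(\ell/\sqrt n)$. Thus, with probability tending to one,
$$\sup_I|S^\circ-\hat S|\le n^{-1/4}. \tag{9}$$

**Step 4: Localizing the crossings.** Let $\tau$ be the first time in $I$ at which $\hat S\ge-\ell^{1/4}$, and put $I'=(\tau,\tau+\ell^{1/3}]$. By (4), (7) and (9), $\tau=o_P(\ell)$. With probability tending to one, we also have:

- $\hat S(\tau)=-\ell^{1/4}+O^*(1)$;
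- $|\hat S|\le C\ell^{1/3}$ on $I'$;
- on the whole interval $|\theta|\le\delta$, $S^\circ$ is negative before $I'$ and positive after it.

We claim that $I'$ contains no fixed tie, with probability tending to one. By Lemma 2.3.1(b) and (8), we may work on the $\mathcal G$-measurable event that the free jumps satisfy $\sum J_k^2\ge c\ell$ and $\sum|J_k|^3\le C\ell$. For a fixed tie at a time $b$ with $|b|\le\ell/2$, the Berry–Esseen theorem then gives
$$\mathbb P\big(|\hat S(b)|\le C\ell^{1/3}\mid\mathcal G\big)=O(\ell^{-1/6}).$$
A union bound and (8) prove the claim.

**Step 5: Poisson approximation.** Condition on $\mathcal G$ and on the ties up to the stopping time $\tau$. The remaining $O(\ell)$ free ties are IID uniform on $(\tau,\ell]$. Each falls in $I'$ with probability $O(\ell^{-2/3})$.

By Le Cam's inequality, those in $I'$ can be coupled with a marked Poisson process, with failure probability $O(\ell^{-1/3})$. Its jump measure is
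$$\nu_n=\frac1{\ell-\tau}\sum_{k\text{ free},\ U_k>\tau}\delta_{J_k}.$$
Apply Lemma 2.3.1(b) to $\mathbf X^\circ$, and use (8) and $\theta_0\to0$. It follows that $\nu_n\to\nu$ weakly in probability, together with its second moment.

We can now apply Lemma 3.1.2 along almost surely convergent subsequences, with
$$D_n=D(\theta_0),\qquad A_n=-\hat S(\tau),\qquad \eta_n=2n^{-1/4}.$$
Since $A_n=o(\ell^{1/3})$, all crossings of the coupled process occur inside $I'$ with probability tending to one. By (9) and the last assertion of that lemma, they are exactly the local minima of the perturbed criterion. This proves (ii) and (iii). ■

## 3.3 Examples

For identically distributed sources, the lower bound in (5) is $1/(1-r^2)$, where $r^2=\langle f,m\rangle^2/(\|f\|^2\|m\|^2)$. When $w\equiv1$, this does not depend on the scale of the source. Direct integration gives Table 3.1.

**Table 3.1:** Lower bounds on the mean of the limit law, for distance covariance.

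| Source | $\lVert f\rVert^2$ | $\langle f,m\rangle$ | $\lVert m\rVert^2$ | $\mathbb EN$ is at least |
|---|---|---|---|---|
| Uniform on $[-1,1]$ | $1/2$ | $1/6$ | $1/15$ | $6$ |
| Laplace, $\frac12e^{-\lvert x\rvert}$ | $1/4$ | $3/8$ | $5/8$ | $10$ |
| Standard logistic | $1/6$ | $1/2$ | $4\zeta(3)-\pi^2/3$ | $82.6$ |

# Chapter 4. Two Gaussian Sources

Now both sources are Gaussian, so $\mu=0$ and the mean in (5) diverges. A corner is a minimum when the average of its two slopes is smaller in size than half its jump. We compute this probability through a local limit theorem at the scale of one jump.

Rotate to the $x$-tie of the first two observations, and fix their coordinates $\mathbf z_1=(x,y_1)$ and $\mathbf z_2=(x,y_2)$. The other $n-2$ points remain IID standard Gaussian. Let
$$T=nV_n(\dot h).$$
This is $n$ times the average of the one-sided derivatives at the tie. The letter $P$ denotes a bound of the form $C(1+|\mathbf z_1|+|\mathbf z_2|)^C$.

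## 4.1 Limit of the Derivative

Call a kernel of order four *degenerate* if integrating out any three arguments gives zero. The rotated coordinates are independent at every angle, so every $h_\theta$ is degenerate. Differentiating under the integral shows that $\dot h$ is degenerate too.

The second-order Hoeffding projections of $h_\theta$ add up to $\alpha\beta$, as in Basu's equation (39). By rotation invariance, those of $\dot h$ add up to
$$Q(\mathbf z,\mathbf z')=\frac{d}{d\theta}\Big|_{\theta=0}\alpha\big(x(\theta),x'(\theta)\big)\,\beta\big(y(\theta),y'(\theta)\big).$$
Let $\lambda_k$ be the eigenvalues of $Q$ on $L^2$ of the standard Gaussian law. The reflection $y\mapsto-y$ changes the sign of $Q$. So the spectrum is symmetric and $\mathbb EQ(\mathbf X,\mathbf X)=0$.

The limit theorem for degenerate V-statistics (Serfling, 1980, Chapters 5 and 6) now gives
$$\mathbb Ee^{itT}\longrightarrow\varphi(t)=\prod_{\lambda_k>0}(1+4\lambda_k^2t^2)^{-1/2}. \tag{10}$$
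The two fixed points contribute $o_P(1)$, by degeneracy.

## 4.2 Decay of the Characteristic Function

We need frequencies up to any multiple of $n$. The optimal $O(1/n)$ approximation for degenerate U-statistics (Bentkus and Götze, 1999) has an error as large as the probability we seek. Instead we reflect the data within thin strips, which turns part of $T$ into a sum with independent random signs. The Taylor expansion of the remainder follows Bickel, Götze and van Zwet (1986).

**Lemma 4.2.1.** *Fix $K\ge1$. If $n$ is large, $|\mathbf z_1|+|\mathbf z_2|\le n^{1/10}$ and $1\le t\le Kn$, then $|\mathbb Ee^{itT}|\le Pt^{-2}$. The constants depend only on $K$ and $w$.*

*Proof.* **Step 1: Reflections.** Put $M=\lceil t^{5/4}\rceil$ if $t\le n^{3/4}$, and $M=\lceil n^{5/4}\rceil$ otherwise. Divide $[-1,1]$ into $M$ intervals $\Pi_k$ of equal Gaussian mass $\Delta$, with midpoints $c_k$. Discard any interval containing the tied coordinate $x$. In both cases,
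$$t\Delta\le Ct^{-1/4},\qquad M\le Ct^{5/3}.$$

For a point with first coordinate in $\Pi_k$, let $u\in[0,1]$ be its conditional quantile in $\Pi_k$. Given signs $\varepsilon=(\varepsilon_k)$, replace $u$ by $1-u$ in each strip with $\varepsilon_k=-1$. This map $\mathbf z\mapsto\mathbf z^\varepsilon$ preserves the Gaussian law, moves points by $O(\Delta)$, and fixes $\mathbf z_1,\mathbf z_2$. So the resulting statistic $T^\varepsilon$ has the law of $T$.

For four generic arguments, define the kernel
$$\kappa_k=-\tfrac12w(c_k)\,\mathbb 1\{x_1,x_2\in\Pi_k\}\operatorname{sgn}(x_1-x_2)\,(y_1-y_2)\,e .$$
Its projections on the third and fourth arguments vanish. Its projection on either of the first two has the form
$$\gamma_k(\mathbf z)=\Delta\,(2u-1)\,\mathbb 1\{x\in\Pi_k\}\,g_k(y),\qquad |g_k(y)|\le C(1+|y|)^2 .$$
Subtracting these two projections from $\kappa_k$ gives a degenerate kernel $\bar\kappa_k$.

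The reflections reverse only the $x$-order of points within a strip. By (2), the kernel
$$\dot h(\mathbf z^\varepsilon)-\dot h(\mathbf z)-\sum_k(\varepsilon_k-1)\bar\kappa_k$$
is therefore bounded by $\Delta$ times a fixed polynomial. It is also degenerate. Result A.2.2(a) yields
$$T^\varepsilon=T+\sum_k(\varepsilon_k-1)\zeta_k+R(\varepsilon),\qquad \|R(\varepsilon)\|_{16}\le P\Delta, \tag{11}$$
where
$$\zeta_k=nV_n(\bar\kappa_k)=-\frac{w(c_k)}{n}\sum_{\substack{i<j\\x_i,x_j\in\Pi_k}}\operatorname{sgn}(x_i-x_j)(y_i-y_j)\tilde b_{ij}-2\sum_i\gamma_k(\mathbf z_i). \tag{12}$$
Each term of $T^\varepsilon$ involves at most four signs. So $R$ is a polynomial of degree at most four in $\varepsilon$.

**Step 2: Averaging over the signs.** Put $\Sigma=\sum_k\sin^2(t\zeta_k)$, and let the signs be independent and uniform. Expand $e^{itR}$ to order 15. By (11), the remainder has mean at most $Pt^{-4}$.

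For $r\le15$, the polynomial $R^r$ has $O(M^{60})$ monomials of degree at most 60. Each coefficient is bounded by $\mathbb E_\varepsilon|R|^r$. For each monomial $\prod_{k\in A}\varepsilon_k$,
$$\Big|\mathbb E_\varepsilon\Big[e^{it\sum_k\varepsilon_k\zeta_k}\prod_{k\in A}\varepsilon_k\Big]\Big|\le\prod_{k\notin A}|\cos t\zeta_k|\le e^{-(\Sigma-60)/2}.$$
Use this bound when $\Sigma\ge ct^{1/4}$, and bound $|\mathbb E_\varepsilon e^{itT^\varepsilon}|$ by 1 otherwise. We obtain
$$|\mathbb Ee^{itT}|\le\mathbb P(\Sigma<ct^{1/4})+Pt^{-2}.$$
It remains to show that this probability is at most $Pt^{-2}$, for a small $c$.

The function $\beta$ is continuous and positive on the diagonal. So we can fix bounded intervals $B_1,B_2$ such that, on $B_1\times B_2$,
$$0<c\le|(y-y')\beta(y,y')|\le\frac1{2K\|w\|_\infty}.$$
By Hoeffding's inequality, w.o.p. $|\tilde b_{ij}-\beta(y_i,y_j)|\le n^{-1/3}$ for all pairs with $(y_i,y_j)\in B_1\times B_2$.

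**Step 3: The case $t\le n^{3/4}$.** Here $n\Delta\ge cn^{1/16}$. So w.o.p. every strip contains at least $cn\Delta$ points with $y\in B_1$, and at least as many with $y\in B_2$.

Condition on all the $y_i$ and on the strip membership of every point. The $\zeta_k$ are then independent functions of the IID uniform variables $u_i$. Write
$$\operatorname{sgn}(u-u')=(2u-1)-(2u'-1)+\psi(u,u').$$
The kernel $\psi$ is bounded and centered in each argument, with $\mathbb E\psi^2=1/3$.

Orthogonality in (12) shows that $\zeta_k$ has conditional variance at least $c\Delta^2$. Burkholder's inequality, applied once to the linear part and twice to the $\psi$ part, gives $\|\zeta_k\|_4\le C\|\zeta_k\|_2$ conditionally. By the Paley–Zygmund and Chernoff inequalities, at least $cM$ strips satisfy $|\zeta_k|\ge c\Delta$, except with probability $Ce^{-cM}$.

On the other hand, Result A.2.2(b) gives $\|\zeta_k\|_{16}\le P\Delta$. Hence
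$$\mathbb P\big(\max_k|t\zeta_k|>1\big)\le PM(t\Delta)^{16}\le Pt^{-2}.$$
Outside these events, $\Sigma\ge cM(t\Delta)^2\ge ct^{3/4}$.

**Step 4: The case $n^{3/4}<t\le Kn$.** Count the strips that contain exactly two points, one with $y\in B_1$ and one with $y\in B_2$. The mean count is at least $cMn^2\Delta^2\ge cn^{3/4}$. Changing one observation changes the count by at most two. By McDiarmid's inequality, it is therefore at least $cn^{3/4}$ w.o.p.

For each such strip, (12) gives $c/n\le|\zeta_k|\le1/(Kn)$. Thus
$$\Sigma\ge cn^{3/4}(t/n)^2\ge cn^{1/4}\ge ct^{1/4}.\qquad■$$

## 4.3 Expected Number of Local Minima

By (10) and Lemma 4.2.1, the constant
$$p_0=\frac1\pi\int_0^\infty\prod_{\lambda_k>0}(1+4\lambda_k^2t^2)^{-1/2}\,dt$$
is finite and positive. It is the density at zero of the limit of $T$.

**Theorem 4.3.1.** *Let both sources be standard Gaussian, let $w$ satisfy (A2), and let $0<\delta\le\pi/4$. Then w.o.p. every local minimizer of $\rho_n$ is a tie, and*
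$$\frac{\mathbb EN_n}{n}\longrightarrow2\delta\,p_0\,\nu_+>0 .$$

*Proof.* Here $D(\theta)=D>0$ at every angle, so Lemma 2.3.1(a) gives the first claim. Also $\nu_+\ge D>0$.

Fix $\mathbf z_1,\mathbf z_2$. Let $g$ be integrable, with Fourier transform supported in $[-K,K]$. By (10), Lemma 4.2.1 and dominated convergence,
$$n\,\mathbb Eg(nT)=\frac1{2\pi}\int\hat g(t/n)\,\mathbb Ee^{itT}\,dt\longrightarrow p_0\int g .$$
Apply this to the functions of Result A.3.1, and let $K\to\infty$. For every $r\ge0$,
$$n\,\mathbb P(|nT|\le r)\longrightarrow2rp_0, \tag{13}$$
and the same holds with a strict inequality. Taking $K=1$ bounds the left side by $P(1+r)$ when $|\mathbf z_1|+|\mathbf z_2|\le n^{1/10}$. That restriction holds w.o.p.

The values of $S$ on the two sides of the tie are $nT\mp J/2$. So the tie is a local minimum if $|nT|<J/2$, and only if $|nT|\le J/2$. By Lemma 2.3.1(a), w.o.p. $J$ is within $O^*(n^{-1/2})$ of
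$$J_0=-2w(x)|y_1-y_2|\beta(y_1,y_2),$$
which depends only on $\mathbf z_1,\mathbf z_2$.

By rotation invariance, the tie angle is uniform and independent of the rotated configuration. By Section 2.2, $J_0$ has law $\pi\nu$. Integrating (13) over $\mathbf z_1,\mathbf z_2$ shows that the tie is a local minimum with probability $(\pi p_0\nu_++o(1))/n$.

There are $\binom n2$ pairs, and the tie of each lies in $(-\delta,\delta)$ with probability $4\delta/\pi$. Multiplying gives the result. ■

# Chapter 5. Future Research

## 5.1 Limitations and Directions

Our theorems concern two sources and rotations after whitening with the true mean and covariance. They do not cover sample whitening, or the unconstrained matrix search that Basu implements. Theorem 3.2.1 counts only the minima near the true angle. It gives the mean of the limit law, but we have not proved that $\mathbb EN_n$ converges to it.

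For Gaussian sources we determine only the mean. We conjecture that $N_n/n$ converges in law to $\nu_+$ times the local time at zero of the limit of $n\rho_n'$.

## 5.2 Conclusion

The correspondence between population and sample minima, known for smooth losses, fails for this criterion even as $n\to\infty$. For identifiable sources, the true minimum splits into a cluster whose size has an explicit limit law. The cluster has width $O_P(n^{-2})$, so the choice among its members does not affect estimation at the $n^{-1/2}$ scale. For two Gaussian sources, the expected number of minima grows in proportion to the sample size.

# Appendix A. Supplemental Results

## A.1 Renewal Theory

**Result A.1.1.** *Let $(H_k)$ be a random walk with absolutely continuous steps $\sigma$, where $\mathbb E\sigma>0$ and $\mathbb E\sigma^2<\infty$.*

*(a) The overshoot at first passage above $A$ converges in total variation as $A\to\infty$ (Asmussen, 2003, Section VIII.2). For $A\ge0$, its mean is at most $\mathbb E\sigma^2/\mathbb E\sigma$ (Lorden, 1970).*

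*(b) For directly Riemann integrable $g$, the sum $\sum_k\mathbb Eg(A-H_k)$ is bounded in $A\in\mathbb R$ and tends to $\int g/\mathbb E\sigma$ as $A\to\infty$. The walk may have an independent delay (Feller, 1971, Section XI.9).*

## A.2 Two Moment Bounds

In this section, $r$ is a fixed even integer.

**Result A.2.1.** *Let $k$ be a symmetric kernel with $|k|\le1$. Suppose that $\mathbb P(k(\mathbf z,\mathbf X)\ne0)\le q\le1/n$ for all $\mathbf z$. Then*
$$\Big\|\sum_{i<j}\big[k(\mathbf X_i,\mathbf X_j)-\mathbb Ek\big]\Big\|_r\le C_r(1+n\sqrt q).$$

*Proof.* Expand the $r$th power, and associate a multigraph with each term. A component consisting of a single edge has mean zero. So a contributing graph has at most $r/2$ components.

Consider a component on $v$ vertices. Integrating out the leaves of a spanning tree one at a time bounds its expectation by $C_rq^{v-1}$. It has at most $n^v$ labelings, and $n^vq^{v-1}\le n^2q$. ■

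**Result A.2.2.** *In the setting of Chapter 4, let $g$ be a degenerate kernel of order four.*

*(a) If $|g|\le\prod_l(1+|\mathbf z_l|)^C$, then $\|nV_n(g)\|_r\le P$.*

*(b) If $\Pi$ has Gaussian mass $\Delta$ and*
$$|g|\le(\mathbb 1_\Pi(x_1)+\Delta)(\mathbb 1_\Pi(x_2)+\Delta)\prod_l(1+|y_l|)^C,$$
*then $\|nV_n(g)\|_r\le P(\Delta+1/n)$.*

*Proof.* Expand the $r$th power, which has the prefactor $n^{-3r}$. A term has mean zero if one factor contains three random indices that each occur only once in the whole product. So at most $2r$ random indices occur only once. The number $v$ of distinct random indices is then at most $3r$. This proves (a).

For (b), let $v'$ count the distinct random indices that occupy a first or second argument. Each such index supplies a factor $C\Delta$, and $v\le v'+2r$. A pattern of indices therefore contributes at most $Pn^{v-3r}\Delta^{v'}$. This is at most $P\Delta^r$ if $v'\ge r$, and at most $Pn^{-(r-v')}\Delta^{v'}$ otherwise. ■

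## A.3 Band-Limited Approximation

**Result A.3.1** (Beurling and Selberg; see Vaaler, 1985). *For $r\ge0$ and $K>0$, there are integrable functions*
$$g_-\le\mathbb 1_{(-r,r)}\le\mathbb 1_{[-r,r]}\le g_+$$
*with $\int g_\pm=2r\pm2\pi/K$, whose Fourier transforms are supported in $[-K,K]$.*

# Bibliography

Asmussen, S. (2003). *Applied Probability and Queues* (2nd ed.). Springer.

Basu, D. (2025). *A Distance-Based Approach to Independent Component Analysis*. PhD thesis, Concordia University.

Bentkus, V., & Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Annals of Probability*, 27, 454–521.

Bickel, P. J., Götze, F., & van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Annals of Statistics*, 14, 1463–1484.

Brown, D. J., & Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica*, 70, 2035–2051.

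Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2140–2171.

Davis, D., & Drusvyatskiy, D. (2022). Graphical convergence of subgradients in nonconvex optimization and learning. *Mathematics of Operations Research*, 47, 209–231.

*Distance Covariance for ICA-based Identification: Asymptotic Theory and Estimation* (2026). arXiv:2612.18562.

Dobrushin, R. L. (1956). On Poisson's law for the distribution of particles in space. *Ukrainskii Matematicheskii Zhurnal*, 8, 127–134.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.). Wiley.

Hoeffding, W. (1948). A non-parametric test of independence. *Annals of Mathematical Statistics*, 19, 546–557.

Lorden, G. (1970). On excess over the boundary. *Annals of Mathematical Statistics*, 41, 520–527.

Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica*, 51, 305–319.

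Matteson, D. S., & Tsay, R. S. (2017). Independent component analysis via distance covariance. *Journal of the American Statistical Association*, 112, 623–637.

Mei, S., Bai, Y., & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2747–2774.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Annals of Statistics*, 13, 775–784.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12, 183–216.

Vrins, F., Pham, D.-T., & Verleysen, M. (2007). Mixing and non-mixing local minima of the entropy contrast for blind source separation. *IEEE Transactions on Information Theory*, 53, 1030–1042.
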